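# The Inverse Problem for Geodesic Length Distributions in Sparse Network Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of geodesic lengths can be computed from a network model. We ask how much of the model can be recovered from it. We consider undirected sparse networks with a bounded, irreducible, supercritical kernel, in the infinite-size limit, and observe only the distribution of the geodesic length between two random unlabeled nodes. Among graphons with a given upper bound, a Baire-generic one in the cut metric is determined by this single distribution, up to relabeling. Yet a dense set of graphons is not: we construct continuous families that share the distribution, the eigenvalues and the eigenfunctions, but have different degree distributions. Among stochastic block models we obtain a complete classification. Two of them share the distribution exactly when their coarsest equitable quotients agree and both or neither are bipartite.

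## I. Introduction

A histogram of shortest path lengths is a compact summary of a network. It needs no node labels, and in a sparse network of $n$ nodes most connected pairs fall in a bounded window of lengths of order $\log n$. Loomba and Jones [1] derived approximations to this geodesic length distribution (GLD) for general models with conditionally independent edges, and compared the geodesics of fitted block models with those of empirical networks. Their work suggests a converse question: if two models have the same GLD, must they be the same model?

*Problem setting.* A model consists of a probability space $(V,\mu)$ and a bounded, symmetric, measurable kernel $\kappa\ge0$. Nodes receive independent locations $X_i\sim\mu$, and edges appear independently with probabilities $\kappa(X_i,X_j)/n$. On $L^2(\mu)$ define
$$(Tf)(x)\triangleq\int\kappa(x,y)f(y)\,d\mu(y),\qquad \tau\triangleq\|T\|.$$
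The model is *supercritical* if $\tau>1$. It is *irreducible* if there is no set $A$ with $0<\mu(A)<1$ such that $\kappa$ vanishes on $A\times A^c$. We call it *admissible* if it is both. Null sets are ignored throughout.

Let $\lambda_{12}$ be the geodesic length between nodes 1 and 2. Two models are *isogeodesic* if
$$\sup_{l\ge0}\left|\mathbb P(\lambda_{12}>l)-\widetilde{\mathbb P}(\lambda_{12}>l)\right|\to0\qquad(n\to\infty).$$

*Prior work.* The forward problem is well studied. The leading order of $\lambda_{12}$ is known for general kernels [2]. Its fluctuations have been expressed through branching process limits for configuration models [3], rank-one models [4] and multitype models [5]. We use a limit law of this known form, and prove the version we need.

Known inverse results for these models use richer observations. The law of the entire branching tree, or equivalently the collection of all tree densities, determines a kernel up to *fractional isomorphism* [6–8]. Star and bistar densities determine a block model whose blocks have distinct degrees [9]. Mémoli and Needham [10] studied inverse problems for distance distributions of curves, manifolds and metric graphs, and obtained both counterexamples and generic uniqueness results. We know of no corresponding results for sparse network ensembles.

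*Our contributions.* Our two main results concern supercritical graphons bounded by a fixed $K>1$.

1. A generic graphon in the cut metric is determined up to relabeling by its GLD, among all admissible graphons bounded by $K$. A generic graphon in $L^1$ is determined up to fractional isomorphism (Theorem 3).
2. Arbitrarily close to every such graphon lies a continuous family of isogeodesic models with different degree distributions (Theorem 4).

The first result rests on a rigidity theorem that compares certain block models with arbitrary kernels bounded by $K$ (Theorem 2). The second uses the linear dispersive operator $\partial_y-\partial_x^3$. We also classify the isogeodesic pairs of admissible block models (Theorem 1).

*Overview.* In Sec. II we identify the information that the GLD carries. Sec. III treats block models and Sec. IV treats graphons. Sec. V discusses limitations. Two technical lemmas are proved in Appendix A.

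## II. Information carried by the GLD

*Setup.* The operator $T$ is compact and self-adjoint. In an admissible model, Perron–Frobenius theory shows that $\tau$ is a simple eigenvalue, with a bounded eigenfunction $\varphi>0$ that we normalize by $\int\varphi^2d\mu=1$.

The number $-\tau$ is an eigenvalue exactly when the model is *bipartite*, meaning that for some $\chi:V\to\{\pm1\}$ we have $\kappa(x,y)=0$ whenever $\chi(x)=\chi(y)$. It is then simple, with eigenfunction $\chi\varphi$. In the non-bipartite case we set $\chi\triangleq0$.

For $l\ge2$ the kernel of $T^l$ is $\kappa_l(x,y)=\langle\kappa(x,\cdot),T^{l-2}\kappa(y,\cdot)\rangle$. Hence, uniformly and for some $\theta\in(1,\tau)$,
$$\kappa_l(x,y)=\tau^l\varphi(x)\varphi(y)\left[1+(-1)^l\chi(x)\chi(y)\right]+O(\theta^l).\tag{1}$$

*Branching process.* Start from a root at $X\sim\mu$. An individual at $x$ has children at the points of a Poisson process with intensity $\kappa(x,y)\,d\mu(y)$. Let $Z_r(v)$ be the sum of a function $v$ over generation $r$, and define
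$$W\triangleq\lim_{r\to\infty}\tau^{-r}Z_r(\varphi),\qquad F_x(s)\triangleq\mathbb E\left[e^{sW}\mid X=x\right],\qquad F(s)\triangleq\mathbb E\,e^{sW}.$$
By Lemma A1 these functions are entire, and
$$F_x(\tau s)=\exp\left(\int\kappa(x,y)\left[F_y(s)-1\right]d\mu(y)\right).\tag{2}$$
Let $u_j(x)\triangleq\mathbb E[W^j\mid X=x]$. Eq. (2) says that the $j$th conditional cumulant of $W$ is $\tau^{-j}Tu_j$. So there are universal polynomials $P_j$ with
$$u_1=\varphi,\qquad u_j=\tau^{-j}Tu_j+P_j(u_1,\dots,u_{j-1})\quad(j\ge2).\tag{3}$$

These definitions and equations also apply to a reducible supercritical kernel, with any nonnegative unit eigenfunction $\varphi$ for $\tau$. We call each resulting pair $(\tau,F)$ a *signature* of the model. An admissible model has exactly one.

*Limit of the GLD.* Let $(X_1,W_1)$ and $(X_2,W_2)$ be independent copies of $(X,W)$. Lemma A2 shows that, in an admissible model, $\mathbb P(\lambda_{12}>l)$ is uniformly within $o(1)$ of
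$$\psi_n(l)\triangleq\mathbb E\,e^{-\tau^lY_l/n},\qquad Y_l\triangleq\left[\frac{\tau}{\tau-1}+(-1)^l\chi(X_1)\chi(X_2)\frac{\tau}{\tau+1}\right]W_1W_2.\tag{4}$$

**Proposition 1** (Invariants of the GLD). *Isogeodesic admissible models have the same signature, and both or neither are bipartite. Conversely, non-bipartite admissible models with the same signature are isogeodesic.*

*Proof.* The converse is immediate from Eq. (4). For the direct statement, assume without loss of generality that $\tilde\tau\le\tau$. Let $l\to\infty$ through even values, with $n=\lfloor\tau^l\rfloor$. For each $h\in\mathbb Z$,
$$\psi_n(l+h)\to\mathbb E\,e^{-\tau^hY_h}<1.$$
If $\tilde\tau<\tau$, the corresponding limit for the second model would be 1. Thus $\tilde\tau=\tau$, and $\mathbb Ee^{-\tau^hY_h}=\mathbb Ee^{-\tau^h\widetilde Y_h}$ for all $h$.

The variable $Y_h$ depends only on the parity of $h$. Letting $h\to-\infty$ within each parity and comparing Taylor expansions shows that $Y_h$ and $\widetilde Y_h$ have equal moments. Let $Y$ be the equal mixture of $Y_0$ and $Y_1$. In the non-bipartite and bipartite cases, respectively, it is distributed as
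$$\frac{\tau}{\tau-1}W_1W_2\qquad\text{and}\qquad\frac{2\tau}{\tau^2-1}\,\xi\,W_1W_2,$$
where $\xi$ is independent and uniform on $\{1,\tau\}$. If the two models fall in the same case, then $(\mathbb EW^j)^2=(\mathbb E\widetilde W^j)^2$ for all $j$, so $F=\widetilde F$.

Suppose instead that only the first model is bipartite. Since $\mathbb EY^j\le C^j(j!)^2$, Carleman's criterion on the half-line shows that $Y$ and $\widetilde Y$ have the same law. By Lemma A1, the transform $\mathcal M(z)\triangleq\mathbb E[W^z;W>0]$ is analytic in a half-plane $\operatorname{Re}z>-\gamma$ with $\gamma>0$. For some $c>0$ we therefore have
$$\tfrac12(1+\tau^z)\,\mathcal M(z)^2=c^z\,\widetilde{\mathcal M}(z)^2.$$
At $z=i\pi/\log\tau$ the left side vanishes to odd order and the right side to even order, a contradiction. ∎

## III. Stochastic block model (SBM)

*Setup.* An SBM has a finite node space, with block masses $\pi_a>0$ and kernel $B_{ab}$.

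In any model, a finite partition $\{V_a\}$ is *equitable* if each function $x\mapsto\int_{V_b}\kappa(x,y)\,d\mu(y)$ takes a constant value $M_{ab}$ on each $V_a$. Its *quotient* is the SBM with masses $\mu(V_a)$ and kernel $M_{ab}/\mu(V_b)$. We call the quotient by the coarsest equitable partition the *reduced form*. An SBM whose blocks have distinct expected degrees is its own reduced form.

We use Borel's theorem [11, Ch. VII]: if $g_1,\dots,g_N$ are entire and no difference $g_i-g_j$ with $i\ne j$ is constant, then $e^{g_1},\dots,e^{g_N}$ are linearly independent.

**Lemma 1** (Finitely many generating functions). *Suppose that in an admissible model the map $x\mapsto F_x$ takes finitely many values. Then its level sets form the coarsest equitable partition, and the signature determines the quotient up to relabeling.*

*Proof.* Let the distinct values be $F_a$, taken on sets $V_a$. By Eq. (2), each is the exponential of an entire function. Each equals 1 at the origin and has positive derivative there. Borel's theorem shows that the $F_a$ and the constant function 1 are linearly independent.

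For $x\in V_a$, Eq. (2) reads
$$\log F_a(\tau s)=\sum_b\left(\int_{V_b}\kappa(x,y)\,d\mu(y)\right)\left[F_b(s)-1\right].\tag{5}$$
By linear independence the coefficients do not depend on $x\in V_a$, so the partition is equitable.

Now take any equitable partition. The Perron vector of its quotient lifts to $\varphi$, and the class labels of the branching process form the branching process of the quotient. So $F_x$ is constant on each class, and the partition refines $\{V_a\}$. This also shows that a quotient has the same signature as the original model.

Finally, apply Borel's theorem to the functions of two models together. It shows that $F=\sum_a\mu(V_a)F_a$ determines the pairs $(\mu(V_a),F_a)$. Eq. (5) then determines $M_{ab}$. ∎

**Theorem 1** (Classification of block models). *Two admissible SBMs, with any numbers of blocks, are isogeodesic if and only if they have the same reduced form and both or neither are bipartite.*

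*Proof.* Necessity follows from Proposition 1 and Lemma 1. So does sufficiency in the non-bipartite case.

In the bipartite case, Eq. (4) requires the joint law of $(\chi(X),W)$ up to a global sign. Let $P$ average over the classes of the coarsest equitable partition. The required law is determined by the reduced form and $P\chi$.

The projection $P$ commutes with $T$, so it preserves the line spanned by $\chi\varphi$. As $\varphi$ is constant on classes, $P\chi$ is either $\chi$ or $0$. The first case occurs exactly when the reduced form is bipartite, and $\chi$ is then its bipartition. Thus the reduced form determines $P\chi$ up to sign. ∎

*Illustrative example.* Take two equal blocks and
$$\mathbf B=\frac25\begin{pmatrix}\tau+4\tau_2&2\tau-2\tau_2\\2\tau-2\tau_2&4\tau+\tau_2\end{pmatrix},\qquad-\frac\tau4<\tau_2<\tau.$$
The eigenvalues of $T$ are $\tau$ and $\tau_2$, and $\varphi\propto(1,2)$. The approximate closed form of Ref. [1] is $\exp(-n^{-1}\sum_{j\le l}\kappa_j(x,y))$. For $\tau^l\asymp n$ it amounts to replacing $W_i$ by $\varphi(X_i)$ in Eq. (4), so its limit does not depend on $\tau_2$. In contrast, Eq. (3) gives
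$$\mathbb EW^2=\frac{27}{25(1-1/\tau)}-\frac{2}{25(1-\tau_2/\tau^2)},$$
which is strictly monotone in $\tau_2$. The departure of the GLD from the closed form near its mode therefore encodes the remaining parameter.

## IV. Sparse graphon

For a general kernel, $F$ is a continuous mixture of exponentials and Borel's theorem no longer applies. We first exclude such mixtures for a dense class of models. We then show that in general they do produce ambiguity.

### A. Block models with a saturated block

Fix $K>1$. In an SBM bounded by $K$, we call block 0 *saturated* if $B_{0b}=K$ for all $b$. Its mass may be arbitrarily small.

**Theorem 2** (Rigidity). *Consider a supercritical SBM bounded by $K$ that has a saturated block. Every kernel bounded by $K$ that shares a signature with it has a finite equitable partition whose quotient is the reduced form of that SBM. In particular, this holds for every isogeodesic admissible kernel bounded by $K$.*

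The saturated block contributes a common factor to all the functions $F_x$. We show that this factor grows so fast that it can be treated as an independent variable.

*Proof.* Merge all saturated blocks into block 0, and mark the quantities of the SBM with a tilde. Let $\kappa$ be the other kernel. The function
$$F_0(s)\triangleq\exp\left(K[F(s/\tau)-1]\right)$$
is common to both models, and equals $\widetilde F_0(s)$.

*Step 1: locating the saturated block.* Let $V_+\triangleq\{\varphi>0\}$. Outside $V_+$ we have $F_x\equiv1$. Let $V_0\subseteq V_+$ consist of those $x$ with $\kappa(x,\cdot)=K$ on $V_+$, so that $F_x=F_0$ on $V_0$. By Eq. (2),
$$\frac{F(\tau s)}{F_0(\tau s)}=\int\exp\left(-\int[K-\kappa(x,y)][F_y(s)-1]\,d\mu(y)\right)d\mu(x).$$
Since $F_y(s)-1\ge s\varphi(y)$, this tends to $\mu(V_0)$ as $s\to+\infty$. The same computation for the SBM gives $\mu(V_0)=\pi_0$. If $\pi_0=1$ we are done, so assume $\pi_0<1$.

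Put $V_1\triangleq V_+\setminus V_0$ and $H\triangleq F-\pi_0F_0$. By symmetry of the kernel, $\kappa=K$ on $V_1\times V_0$. For $x\in V_1$ we can therefore factor $F_x=\Gamma R_x$, where
$$\Gamma(s)\triangleq e^{K\pi_0[F_0(s/\tau)-1]},\qquad R_x(s)\triangleq\exp\left(\int_{V_1}\kappa(x,y)[F_y(s/\tau)-1]\,d\mu(y)\right).$$
The functions $H$ and $\Gamma$ are common to both models. In both, for complex $s$,
$$|R_x(s)|\le e^{KH(|s|/\tau)}.\tag{6}$$

*Step 2: a growth comparison.* Call an entire function $f$ *small* if $\log|f(s)|\le CH(|s|/\tau)$ for some $C$ and all $s$. Constants are small, because $H\ge1-\pi_0$ on $[0,\infty)$. We claim that
$$\text{if } f \text{ and } f/\Gamma \text{ are both small, then } f\equiv0.\tag{7}$$
The argument uses the standard circle-mean estimates of Nevanlinna theory [12].

Suppose $f\not\equiv0$. By Jensen's formula, the mean of $\log|f/\Gamma|$ on the circle $|s|=\tau t$ is bounded below for $t\ge1$. Since $f/\Gamma$ is small, the mean of $\log^-|f/\Gamma|$ is $O(H(t))$. The inequality
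$$\log^+|\Gamma|\le\log^+|f|+\log^-|f/\Gamma|$$
shows that the mean of $\log^+|\Gamma|$ is also $O(H(t))$. The Poisson formula for the harmonic function $\log|\Gamma|$ now gives
$$F_0(t-\delta)-1\le C\,\frac t\delta\,H(t),\qquad0<\delta<t.$$
The function $g\triangleq\log F_0$ is convex and increases to infinity. Taking $\delta=1/g'(t)$ gives $F_0(t-\delta)\ge F_0(t)/e$. Hence, for large $t$,
$$F_0(t)/H(t)\le Ct\,g'(t).\tag{8}$$

The SBM gives a lower bound on the same ratio. On $[0,\infty)$ we have $F\le F_0$, so every block $b$ satisfies
$$\widetilde F_b\ge\Gamma\ge F_0^{\pi_0}\ge F^{\pi_0}.$$
Each block $a\ne0$ has some $b$ with $B_{ab}<K$. So for some $c>0$,
$$\frac{\widetilde F_a(t)}{F_0(t)}\le e^{-c[\widetilde F_b(t/\tau)-1]}\le e^{-c\left[(1+g(t)/K)^{\pi_0}-1\right]}\le\frac{C}{g(t)^2}.$$
Summing over $a\neq0$ with weights $\pi_a$ and using Eq. (8) yields $g^2\le Ctg'$. That is, $(1/g)'\le-1/(Ct)$ for all large $t$. Integration makes $1/g$ negative, a contradiction. This proves Eq. (7).

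*Step 3: separating powers of $\Gamma$.* Let $p\triangleq1-\mu(V_+)$. Computing $H$ in the two models gives
$$p+\Gamma\int_{V_1}R_x\,d\mu=\Gamma\sum_{a\ne0}\pi_a\widetilde R_a.\tag{9}$$
By Eq. (6), $p/\Gamma$ is small, so $p=0$. Thus $V_0$ is connected to all of $V$, and $\kappa$ is admissible.

Define $v_x(s)\triangleq\int_{V_1}\kappa(x,y)R_y(s)\,d\mu(y)$, so that
$$R_x(\tau s)=\exp\left(\Gamma(s)v_x(s)-v_x(0)\right).\tag{10}$$
Evaluate Eq. (9) at $\tau s$ and expand the exponential. This gives $\sum_{j\ge0}\Delta_j\Gamma^j/j!=0$, where
$$\Delta_j(s)\triangleq\int_{V_1}v_x(s)^je^{-v_x(0)}d\mu(x)-\sum_{a\ne0}\pi_a\tilde v_a(s)^je^{-\tilde v_a(0)}.$$
With $N\triangleq Ke^{KH(|s|/\tau)}$, Eq. (6) gives $|\Delta_j|\le2N^j$. So each $\Delta_j$ is small.

Suppose $j$ is the first index with $\Delta_j\not\equiv0$. At points where $|\Gamma|N\le1$,
$$\left|\frac{\Delta_j}{\Gamma}\right|=\Bigg|\sum_{i>j}\frac{j!}{i!}\Delta_i\Gamma^{i-j-1}\Bigg|\le2eN^{j+1}.$$
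At all other points, $|\Delta_j/\Gamma|\le2N^{j+1}$ directly. Hence $\Delta_j/\Gamma$ is small, contradicting Eq. (7). All the $\Delta_j$ therefore vanish.

*Step 4: finitely many values.* Fix a real $s$. The image of the measure $e^{-v_x(0)}d\mu(x)$ on $V_1$ under $x\mapsto v_x(s)$ has compact support. By Step 3, it has the same moments as a measure supported on the finite set $\{\tilde v_a(s)\}$. The two measures are therefore equal.

It follows that, for almost every $x\in V_1$, the entire function $\prod_{a\ne0}(v_x-\tilde v_a)$ vanishes at every rational point. One of its factors must vanish identically. By Eq. (10), $F_x=\widetilde F_a$ for some $a$. Lemma 1, applied to both models, completes the proof. ∎

### B. Generic graphons

*Setup.* Let $\mathcal W$ be the set of supercritical kernels $[0,1]^2\to[0,K]$, with $\mu$ uniform. We use the following standard facts about the cut distance $\delta_\square$ [13, 14]:

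- Kernels with values in $[0,K]$, identified at distance zero, form a compact space. Step kernels with values in $\{0,K\}$ are dense in it.
- After measure-preserving relabeling, convergence in this space gives convergence of the operators in norm.
- Tree densities are continuous in this space.

Two kernels are fractionally isomorphic if all their tree densities agree [7]. Since $\tau>1$ is an open condition, $\mathcal W$ is a Baire space under both $\delta_\square$ and the $L^1$ distance.

**Theorem 3** (Generic identifiability). *Fix $K>1$.*

*(a) There is a dense $G_\delta$ subset of $(\mathcal W,\delta_\square)$, consisting of admissible kernels, such that for each $\kappa$ in it, every isogeodesic admissible $\tilde\kappa\in\mathcal W$ satisfies $\delta_\square(\kappa,\tilde\kappa)=0$.*

*(b) There is a dense $G_\delta$ subset of $(\mathcal W,L^1)$, consisting of admissible kernels, such that for each $\kappa$ in it, every isogeodesic admissible $\tilde\kappa\in\mathcal W$ is fractionally isomorphic to $\kappa$.*

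*Proof.* We first show that sharing a signature passes to cut limits. Let $\kappa^{(i)}\to\kappa\in\mathcal W$, relabeled so that $T^{(i)}\to T$ in norm. Let $\varphi^{(i)}$ be the eigenfunctions that define their signatures.

These eigenfunctions are bounded by $K$. Since $T$ is compact, a subsequence converges in $L^2$ to a nonnegative unit eigenfunction of $T$ for $\tau$. For $j\ge2$, the inverses of $I-(\tau^{(i)})^{-j}T^{(i)}$ converge in norm. Induction in Eq. (3), using $\|T^{(i)}u\|_\infty\le K\|u\|_2$, shows that each $u_j^{(i)}$ is bounded uniformly in $i$ and converges to $u_j$ in $L^2$. So $\tau^{(i)}$ and the Taylor coefficients of $F^{(i)}$ converge to those of a signature of $\kappa$. Applying this to two sequences with common signatures proves the assertion.

For $m\ge1$, let $\mathcal N_m$ be the set of $\kappa\in\mathcal W$ that share a signature with some $\tilde\kappa\in\mathcal W$ at cut distance at least $1/m$. By compactness and the assertion just proved, $\mathcal N_m$ is closed in $\mathcal W$.

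Consider the supercritical SBMs with values in $\{0,K\}$, a saturated block, and distinct expected degrees. These are dense. Indeed, given a $\{0,K\}$-valued step kernel, add a tiny saturated block, merge identical rows, and perturb the masses to separate the degrees.

Suppose $\tilde\kappa$ shares a signature with such an SBM. By Theorem 2, it has a partition with masses $\pi_a$ and block averages $B_{ab}\in\{0,K\}$. As $0\le\tilde\kappa\le K$, it equals $B_{ab}$ on each block pair, so it is at cut distance zero from the SBM. Thus $\mathcal N_m$ misses a dense set and is nowhere dense.

Next, for $m\ge2$, let $\mathcal R_m$ be the set of $\kappa$ with
$$\inf\left\{\int_{A\times A^c}\kappa:\ \tfrac1m\le\mu(A)\le1-\tfrac1m\right\}=0.$$
The infimum is continuous in $\delta_\square$, and is positive whenever there is a saturated block. So $\mathcal R_m$ is closed and nowhere dense. Every reducible kernel lies in some $\mathcal R_m$. By Proposition 1 and Baire's theorem, the complement of all the $\mathcal N_m$ and $\mathcal R_m$ proves (a).

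For (b), fix a finite tree. In the definition of $\mathcal N_m$, replace the cut distance by the absolute difference of the densities of that tree. The resulting set is closed in $\delta_\square$, and hence in $L^1$. Equitable quotients preserve tree densities, so by Theorem 2 this set contains no step kernel with a saturated block. Neither does $\mathcal R_m$. Such step kernels are dense in $L^1$, and there are countably many trees, so Baire's theorem applies again. ∎

### C. Isogeodesic graphons

**Theorem 4** (Dense non-identifiability). *Let $\kappa^\circ$ be a supercritical kernel on $(V^\circ,\mu^\circ)$, bounded by $K$. For every sufficiently small $\epsilon>0$ there are a kernel $\kappa\le K$ on a space $V$ and node distributions $\mu_t$, $0\le t\le1$, such that:*

*(a) the models $(V,\mu_t,\kappa)$ are admissible and within cut distance $O(\epsilon)$ of $\kappa^\circ$;*

*(b) they have the same nonzero eigenvalues and corresponding normalized eigenfunctions;*

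*(c) they are pairwise isogeodesic;*

*(d) their limiting degree distributions are pairwise different.*

We add two blocks $\mathsf a,\mathsf b$ and arrange that $F_{\mathsf b}=F_{\mathsf a}^3$. Nodes attached only to these two blocks are then seen through a Laplace transform restricted to a cubic curve. This leaves room to change their distribution. The difficulty is that edges are undirected, so those nodes also affect $\mathsf a$ and $\mathsf b$, and they must preserve the cubic relation.

*Proof. Step 1: a density adapted to the cubic curve.* Let $\mathcal L\triangleq\partial_y-\partial_x^3$. For a compactly supported $C^3$ function $f$, integration by parts gives
$$\iint e^{xz_1+yz_2}\,\mathcal Lf\,dx\,dy=(z_1^3-z_2)\iint e^{xz_1+yz_2}f\,dx\,dy.\tag{11}$$
Write $u\triangleq x-16y$. On the parallelogram $D\triangleq\{0<u<\pi,\ 0<y<\pi\}$ define
$$\zeta(x,y)\triangleq\sin^4(u)\,\exp\left(-12/\sin^2y\right).$$
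Extended by zero, $\zeta$ is $C^3$. Put $h(u)\triangleq24\cos u/\sin^3u$. Direct differentiation gives
$$(\sin^4u)'''+16(\sin^4u)'=h(u)\sin^4u,\qquad\left(-12/\sin^2y\right)'=h(y).$$
Hence $\mathcal L\zeta=[h(y)-h(u)]\,\zeta$. Now $-72/\sin^4u\le h'(u)<0$ on $(0,\pi)$, and $u-y=x-17y$. By the mean value theorem, the function
$$w\triangleq\frac{\mathcal L\zeta}{x-17y}$$
extends to a continuous, bounded, strictly positive function on $D$. Choose a smooth nonzero $\eta\ge0$, compactly supported in $D$, with $|\mathcal L^3\eta|\le w/2$.

*Step 2: the models.* Let $V\triangleq V^\circ\sqcup\{\mathsf a,\mathsf b\}\sqcup D$ and $\beta\triangleq K/4$. Keep $\kappa^\circ$ on $V^\circ\times V^\circ$. For $\xi\in V^\circ$ and $(x,y)\in D$, set symmetrically
$$\kappa(\mathsf a,\xi)=\beta,\quad\kappa(\mathsf b,\xi)=3\beta,\quad\kappa(\mathsf a,(x,y))=\frac{\beta x}{51},\quad\kappa(\mathsf b,(x,y))=\beta y.$$
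All other values are zero, so $0\le\kappa\le K$. Define
$$\mu_t(\mathsf a)=\frac{51\epsilon}{\beta},\qquad\mu_t(\mathsf b)=\frac{\epsilon^3}{\beta},\qquad d\mu_t\big|_D=\epsilon\,e^{\epsilon x+\epsilon^3y}\left(w+t\mathcal L^3\eta\right)dx\,dy,$$
and put the remaining mass on $V^\circ$ in proportion to $\mu^\circ$.

For real $z$, let $e_z(x,y)\triangleq\exp[x(z-\epsilon)+y(z^3-\epsilon^3)]$, so that $e_\epsilon=1$. Eq. (11), applied to $\zeta$, gives
$$\int_D(x-17y)\,e_z\,d\mu_0=0.\tag{12}$$
The Laplace transform of $\mathcal L^3\eta$ contains the factor $(z_1^3-z_2)^3$. Its derivatives of order at most two therefore vanish on the curve $z_2=z_1^3$. That is,
$$\int_Dq\,e_z\,d(\mu_t-\mu_0)=0\quad\text{for every polynomial } q(x,y) \text{ of degree at most }2.\tag{13}$$
In particular, $\mu_t(D)$ does not depend on $t$, and neither does $\mu_t$ outside $D$.

The added mass is $O(\epsilon)$, so the models are within cut distance $O(\epsilon)$ of $\kappa^\circ$, and are supercritical for small $\epsilon$. They are irreducible by construction. They are not bipartite, since $\mathsf a$ forms triangles with the edges of $\kappa^\circ$. This proves (a).

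*Step 3: the spectrum.* Every function in the range of $T$ is linear on $D$. By Eq. (13) with $z=\epsilon$, neither the action of $T$ on such functions nor their inner products depend on $t$. This proves (b).

*Step 4: the GLD.* Let $\Phi_tf\triangleq\exp(T(f-1))$, computed with $\mu_t$. Let $\mathcal C$ be the set of bounded real functions $f$ such that $f(\mathsf b)=f(\mathsf a)^3$ and $f|_D=e_z$ for some $z$. For $f\in\mathcal C$, Eq. (13) shows that $\Phi_tf$ and $\int f\,d\mu_t$ do not depend on $t$.

Moreover, $\Phi_0$ maps $\mathcal C$ into itself. On $D$,
$$\Phi_0f=\exp\left(\epsilon x[f(\mathsf a)-1]+\epsilon^3y[f(\mathsf a)^3-1]\right)=e_{\epsilon f(\mathsf a)},$$
and Eq. (12) gives
$$3\log\Phi_0f(\mathsf a)-\log\Phi_0f(\mathsf b)=\frac\beta{17}\int_D(x-17y)(e_z-e_\epsilon)\,d\mu_0=0.$$

Let $v\triangleq\mathbf 1_{\mathsf a}+3\cdot\mathbf 1_{\mathsf b}$ and $s\ge0$. The function $f_r\triangleq\exp(-s\tau^{-r}v)$ belongs to $\mathcal C$. Hence
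$$\mathbb E\exp\left(-s\tau^{-r}Z_r(v)\right)=\int\Phi_t^rf_r\,d\mu_t$$
does not depend on $t$. By Lemma A1 it converges to $F(-s\langle v,\varphi\rangle)$ as $r\to\infty$. By (b), $\langle v,\varphi\rangle>0$ does not depend on $t$ either. So the models share their signature, and Proposition 1 gives (c).

*Step 5: the degrees.* The expected degree function $d\triangleq T1$ does not depend on $t$, and equals $\epsilon x+\epsilon^3y$ on $D$. By Eq. (11),
$$\int e^{sd}\,d(\mu_t-\mu_0)=t\epsilon^{10}\left[(1+s)^3-(1+s)\right]^3\iint e^{(1+s)d}\,\eta\,dx\,dy.$$
Comparing coefficients of $s^3$ gives
$$\int d^3\,d(\mu_t-\mu_0)=48\,t\,\epsilon^{10}\iint e^{d}\eta\,dx\,dy.$$
The limiting degree distribution is a Poisson mixture whose third factorial moment is $\int d^3d\mu_t$. This is strictly increasing in $t$, which proves (d). ∎

*Illustrative example.* Take $V^\circ$ to be a single point, so that $\kappa^\circ$ describes an Erdős–Rényi graph. Then $\kappa$ is continuous and has rank at most five. By (b), the models also share the approximate closed form of Ref. [1] at every length and every pair of locations.

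*Multiplicative graphons.* Among admissible kernels of rank one, the GLD does determine the degree distribution. Write $\kappa(x,y)=d(x)d(y)/\bar d$, where $\bar d\triangleq\int d\,d\mu$. The signature determines $\bar d=\tau F'(0)^2$. Define
$$G(s)\triangleq\frac1{\bar d}\int d(y)[F_y(s)-1]\,d\mu(y).$$
Eq. (2) gives $F(\tau s)=\int e^{d(x)G(s)}d\mu(x)$, and differentiation gives
$$\tau F'(\tau s)=\bar d\,[1+G(\tau s)]\,G'(s).$$
With $G(0)=0$, this determines the Taylor coefficients of $G$ recursively. Since $G'(0)>0$, we recover the moment generating function of $d(X)$ near zero, and hence its law.

## V. Discussion

For bounded admissible non-bipartite models, the limiting GLD carries exactly the information in $\tau$ and the law of $W$. This determines the reduced form among block models, and the degree distribution among multiplicative graphons. Under a fixed upper bound it determines a cut-generic graphon completely. For a dense set of graphons it does not even determine the degree distribution.

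*Scope of applications.* Within the family of admissible SBMs with distinct expected degrees, agreement of the limiting GLDs implies agreement of all parameters, including the number of blocks. For continuous node spaces, agreement of both the GLD and the spectrum can leave the node distribution undetermined.

*Limitations.* Theorems 2 and 3 compare kernels under a common bound $K$, and their proofs use that bound. We do not know whether every admissible SBM is determined, up to fractional isomorphism, among all bounded kernels. Genericity is meant in the sense of Baire category. Cut-generic graphons take only the values $0$ and $K$, which is why we also give the $L^1$ statement. All our results concern the limit, so they give no sample-size guarantees, and isogeodesic models may differ in terms that vanish with $n$. Directed, unbounded, critical and subcritical models are not treated.

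## Appendix A: Technical lemmas for the GLD

### 1. Branching process limit

**Lemma A1** (Martingale limit). *Let $\kappa\le K$ be supercritical, and let $\varphi\ge0$ be a unit eigenfunction for $\tau$.*

*(a) $\tau^{-r}Z_r(\varphi)\to W$ almost surely and in $L^2$.*

*(b) The functions $F_x$ are entire, are bounded uniformly in $x$ on compact sets, and satisfy Eq. (2).*

*(c) If the model is admissible, then $\mathbb P(W>0)$ is the survival probability of the process, and $\mathbb E[W^{-\gamma};W>0]<\infty$ for some $\gamma>0$.*

*(d) If it is also non-bipartite, then $\tau^{-r}Z_r(v)\to\langle v,\varphi\rangle W$ in $L^2$ for every bounded $v$.*

*Proof.* (a) The sequence is a martingale. Its increments have conditional variances $\tau^{-2r-2}Z_r(T(\varphi^2))$. These have mean $O(\tau^{-r})$, because $T(\varphi^2)\le\tau\|\varphi\|_\infty\varphi$.

(b) Let $f_r(s)$ be the moment generating function of $\tau^{-r}Z_r(\varphi)$, as a function of the root location. Then $f_{r+1}(s)=\exp(T(f_r(s/\tau)-1))$. Put $A\triangleq4\|\varphi\|_\infty\tau/(\tau-1)$. Induction, using $e^u\le1+u+u^2$ on $[0,1]$, gives
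$$f_r(s)\le1+(s+As^2)\varphi\qquad(0\le s\le1/A).$$
Fatou's lemma transfers this bound to $F_x$. Since $\tau W$ is the sum of the limits belonging to the root's children, Eq. (2) holds for real $s$. It propagates the uniform bound to every $s>0$, and the claim follows by analytic continuation.

(c) Let $q(x)\triangleq\mathbb P(W=0\mid X=x)$ and $\rho\triangleq1-q$. Then $\rho>0$, and Eq. (2) gives $\rho=1-e^{-T\rho}$. For an irreducible bounded kernel, the survival probability is the only nonzero nonnegative solution of this equation [2, Sec. 6].

We have $q\ge e^{-K}$. The operator $Qf\triangleq q\,Tf$ is compact, self-adjoint and positivity-preserving on $L^2(\mu/q)$. Also $Q\rho=q\log(1/q)<\rho$. Pairing this inequality with a nonnegative leading eigenfunction gives $\|Q\|<1$.

The functions $\varepsilon_t(x)\triangleq F_x(-t)-q(x)$ decrease to zero as $t\to\infty$, so $T\varepsilon_t\to0$ uniformly. By Eq. (2),
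$$\varepsilon_{\tau t}=q\left(e^{T\varepsilon_t}-1\right)\le(1+o(1))\,Q\varepsilon_t.$$
Thus $\|\varepsilon_t\|_2=O(t^{-2\gamma})$ for some $\gamma>0$. The negative moment follows from $\mathbb P(0<W\le1/t)\le e\int\varepsilon_t\,d\mu$.

(d) By (a) we may assume $v\perp\varphi$. Conditioning repeatedly on the first generation and using Eq. (1) gives
$$\mathbb EZ_r(v)^2=\sum_{j=0}^r\int T^j\left[(T^{r-j}v)^2\right]d\mu=O\Big(\sum_{j=0}^r\tau^j\theta^{2(r-j)}\Big)=o(\tau^{2r}).\qquad∎$$

### 2. Limit law for geodesic lengths

The proof follows the branching and Poisson approximation strategy of Refs. [3–5].

**Lemma A2** (Limiting GLD). *In an admissible model, $\sup_l|\mathbb P(\lambda_{12}>l)-\psi_n(l)|\to0$.*

*Proof.* Fix $M$ and first suppose $\tau^l\le Mn$. Counting paths gives $\mathbb P(\lambda_{12}\le l)=O(\tau^l/n)$, and $1-\psi_n(l)$ obeys the same bound. We may therefore assume $\tau^l\ge\sqrt n$. Put
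$$r\triangleq\lfloor\tfrac1{10}\log_\tau n\rfloor,\qquad R\triangleq\tau^r,\qquad N\triangleq R^{1.1},\qquad m\triangleq l-2r.$$
Then $m\asymp\log n$ and $\tau^m/n\le M/R^2$.

*Exploration.* Explore breadth first from nodes 1 and 2. Reveal the edges at all nodes of depth less than $r$, and the locations of all nodes found.

While at most $N$ nodes have been found, the remaining locations are conditionally independent and identically distributed, with density $1+O(N/n)$ relative to $\mu$. Each step therefore differs from the branching rule by $O(N/n)$ in total variation, including the chance of meeting a node already found. The first $r$ generations of the branching process have expected total size $O(R)$. So, up to an error $O(N^2/n+R/N)=o(1)$, the outcome consists of two independent, disjoint branching trees with at most $N$ nodes in total.

Condition on such an outcome. Let $A_1,A_2$ be the last generations, and let $U$ be the set of remaining nodes. A *link* is a potential path of length at most $m$ from $A_1$ to $A_2$ with interior in $U$. Then $\lambda_{12}\le l$ exactly when some link is present. The expected number of links present is
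$$\Lambda=\left[1+O\!\left(\frac{mN}{n}\right)\right]\Lambda_0,\qquad\Lambda_0\triangleq\frac1n\sum_{u\in A_1}\sum_{v\in A_2}\sum_{j=1}^m\kappa_j(X_u,X_v)=O(R^{0.2}).$$
In particular $\Lambda-\Lambda_0=o(1)$.

*Poisson approximation.* Call two links neighbors if they are equal or share an interior node. The presence of a link is independent of the family of its non-neighbors. By the Chen–Stein bound [15, Theorem 1], the probability that no link is present differs from $e^{-\Lambda}$ by at most $b_1+b_2$. Here $b_1$ sums the products of the probabilities of neighboring links, and $b_2$ sums the joint probabilities of distinct neighboring links. Exchangeability of $U$ gives
$$b_1=O\left((m^2\Lambda^2+\Lambda)/n\right)=o(1).$$

To bound $b_2$, condition on a present link $\ell$ and its locations. Cut a distinct neighboring link at the nodes of $\ell$. Each piece is either an edge of $\ell$ or a *detour*. A detour uses no edge of $\ell$, has interior in $U\setminus\ell$, and joins a node of $\ell$ to a node of $\ell\cup A_1\cup A_2$.

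There is at least one detour, and the ordered list of oriented detours determines the second link. The detours of one link are present independently. By Eq. (1), the sum of the probabilities of all oriented detours is
$$\delta=O(mN\tau^m/n)=O(R^{-0.9}\log n).$$
Hence $b_2\le\Lambda\sum_{j\ge1}\delta^j=o(1)$.

We conclude that $\mathbb P(\lambda_{12}>l)=\mathbb Ee^{-\Lambda_0}+o(1)$, with the expectation taken over the branching trees. For $u\in A_1$ and $v\in A_2$ we have $\chi(X_u)\chi(X_v)=\chi(X_1)\chi(X_2)$. Summing Eq. (1) and using Lemma A1(a) gives
$$\mathbb E\left|\Lambda_0-\tau^lY_l/n\right|=O\left((\theta/\tau)^m\right)+o(1)=o(1).$$
This proves the claim uniformly for $\tau^l\le Mn$.

*Longer lengths.* Let $\bar\rho\triangleq\mathbb P(W>0)$. Both $\mathbb P(\lambda_{12}>l)$ and $\psi_n(l)$ are non-increasing in $l$, and both are at least $1-\bar\rho^2-o(1)$. For the former, this follows from Lemma A1(c), since a connection requires both trees to reach depth $r$. At the largest $l$ with $\tau^l\le Mn$, the excess of $\psi_n(l)$ over $1-\bar\rho^2$ tends to zero as $M\to\infty$, uniformly in $n$. Letting $M\to\infty$ completes the proof. ∎

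## References

1. S. Loomba and N. S. Jones, Geodesic length distribution in sparse network ensembles, arXiv:2111.02330.
2. B. Bollobás, S. Janson, and O. Riordan, The phase transition in inhomogeneous random graphs, Random Struct. Algorithms **31**, 3 (2007).
3. R. van der Hofstad, G. Hooghiemstra, and P. Van Mieghem, Distances in random graphs with finite variance degrees, arXiv:math/0407092.
4. H. van den Esker, R. van der Hofstad, and G. Hooghiemstra, Universality for the distance in finite variance random graphs, arXiv:math/0605414.
5. A. D. Barbour and G. Reinert, The shortest distance in random multi-type intersection graphs, arXiv:1001.5357.
6. B. Bollobás and O. Riordan, Sparse graphs: metrics and random models, arXiv:0812.2656.
7. J. Grebík and I. Rocha, Fractional isomorphism of graphons, Combinatorica **42**, 365 (2022).
8. J. Hladký, E. K. Hng, and A. M. Limbach, Graphon branching processes and fractional isomorphism, preprint (2024).
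9. L. M. Gunderson, G. Bravo-Hermsdorff, and P. Orbanz, The graph pencil method: mapping subgraph densities to stochastic block models, arXiv:2402.00188.
10. F. Mémoli and T. Needham, Distance distributions and inverse problems for metric measure spaces, arXiv:1810.09646.
11. S. Lang, *Introduction to Complex Hyperbolic Spaces* (Springer, 1987).
12. W. K. Hayman, *Meromorphic Functions* (Clarendon Press, 1964).
13. L. Lovász, *Large Networks and Graph Limits* (American Mathematical Society, 2012).
14. S. Janson, *Graphons, Cut Norm and Distance, Couplings and Rearrangements*, NYJM Monographs **4** (2013).
15. R. Arratia, L. Goldstein, and L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, Ann. Probab. **17**, 9 (1989).
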